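# THE CP-RANK OF SPARSE MATRICES: A DICHOTOMY AND A LIMIT TO APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cp-rank of a completely positive matrix $X$ is the least number of nonnegative vectors $b$ in a decomposition $X=\sum bb^{\mathsf T}$. It can be found in linear time when each component of the graph of $X$ has at most one cycle. In this paper we classify the complexity of the cp-rank on every class of graphs that is closed under taking induced subgraphs and gluing at a vertex. The problem is polynomial if the class has no triangles, or if it has no cycles of length at least four. In all other cases it is strongly $\mathcal{NP}$-hard, even for matrices known to be completely positive, and for entries written in binary it remains $\mathcal{NP}$-hard at bounded bandwidth. In particular, the decision problem is $\mathcal{NP}$-complete on cactus graphs, where complete positivity itself can be checked in linearly many arithmetic operations. For cacti with cycles of bounded length we give a polynomial-time approximation scheme. Band matrices admit no such scheme unless $\mathcal P=\mathcal{NP}$: for a fixed bandwidth and binary entries, approximation within any factor below $5/4$ is $\mathcal{NP}$-hard.

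**Key words.** completely positive, cp-rank, sparse matrix, cactus graph, band matrix, hardness of approximation

**AMS subject classifications.** 15A23, 15B48, 65F50, 68Q17

## 1. Introduction.

Completely positive matrices provide convex formulations of many quadratic and combinatorial problems. To recover solutions from such a formulation one decomposes a matrix, and it is natural to ask for as few terms as possible.

A symmetric matrix $X$ is *completely positive* if
$$X=\sum_{b\in\mathcal B}bb^{\mathsf T}$$
for a finite family $\mathcal B$ of nonnegative vectors. The least size of such a *rank-one decomposition* is denoted by $\operatorname{cp-rank}(X)$. We put $\operatorname{cp-rank}(X)=\infty$ if there is none.

Dickinson and Dür [4] showed that if each component of the graph of $X$ has at most one cycle, then complete positivity can be checked, and a minimal decomposition found, in linear time. Their method removes pieces of the graph at cut vertices, and it solves both problems in the same pass. One would hope that this continues to work whenever the graph is assembled from simple pieces, or at least that small separators allow nearly minimal decompositions. We will show that, unless $\mathcal P=\mathcal{NP}$, both hopes fail.

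Our first main result, Theorem 5.1, covers every class of graphs closed under induced subgraphs and gluing at a vertex. On such a class the cp-rank is computable in polynomial time if triangles are excluded, or if all longer cycles are excluded. Otherwise it is strongly $\mathcal{NP}$-hard. Thus the problem is already hard if "at most one cycle in each component" is weakened to "at most one cycle in each block."

Our second main result, Theorem 7.3, concerns matrices of a fixed, sufficiently large bandwidth, with entries written in binary. For these it is $\mathcal{NP}$-hard to approximate the cp-rank within any factor below $5/4$. The usual approach of cutting a band into short pieces and solving each piece separately therefore cannot give an approximation scheme. Between these two results lie the cacti with cycles of bounded length, for which we give an approximation scheme in Theorem 6.4.

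Every matrix produced by our reductions is completely positive. The difficulty lies entirely in the number of terms.

**Related work.** Checking complete positivity of a general matrix is $\mathcal{NP}$-hard, as shown by Dickinson and Gijben [5]. For the related nonnegative rank, Vavasis [16] proved $\mathcal{NP}$-hardness and Shitov [15] proved a universality theorem. These results do not restrict the bandwidth or the block structure.

Berman and Hershkowitz [1] treated acyclic matrices, and Drew, Johnson, and Loewy [6] treated triangle-free matrices. Shaked-Monderer [13] characterized the graphs that force the cp-rank to equal the rank. The tractable half of our dichotomy consists of cases known from these papers. Our contribution is that there are no others.

Kogan and Berman [9] showed that a nonnegative positive semidefinite matrix is completely positive whenever its graph has no odd cycle of length at least five. Our hardness result applies to these graphs too. Decompositions of tridiagonal and pentadiagonal matrices are studied in [3], and the number of decompositions in [14].

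Several ingredients of our proofs have precedents. Making an entry adjustable by attaching a small matrix of fixed cost resembles a device of Shitov [15]. Prime denominators were used to obtain strong $\mathcal{NP}$-hardness by Wojtczak [17]. Holyer [8] represented variables by triangulated tori. Enforcing many binary conditions through a single nonconvex inequality goes back to Pardalos and Vavasis [12] and Matsui [10]. In section 7 we use a banded form of this idea.

**Notation.** The graph $G(X)$ has an edge $ij$ whenever $i\ne j$ and $(X)_{ij}\neq0$. The matrix has *half-bandwidth* at most $k$ if $(X)_{ij}=0$ for $|i-j|>k$. The *comparison matrix* of a nonnegative matrix is obtained by negating its off-diagonal entries. We write $e_i$ for a unit vector and $\mathbf 1_T$ for the indicator vector of a set $T$.

A cycle is *long* if its length is at least four. It need not be induced. A *block* is a maximal 2-connected subgraph or a bridge. A *cactus* is a graph in which every block is an edge or a cycle. To *glue* two disjoint graphs is to identify a vertex of one with a vertex of the other.

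Input matrices are rational and written in binary. *Strongly* $\mathcal{NP}$-hard means hard even for integer entries bounded by a polynomial in the order. We reduce from two $\mathcal{NP}$-complete problems [7]. One is EXACT COVER BY 3-SETS. The other is SUBSET SUM: given positive integers $w_0,w_1,\dots,w_m$ with $w_0\le W:=w_1+\dots+w_m$, decide whether $\sum_{j\in S}w_j=w_0$ for some $S\subseteq\{1,\dots,m\}$.

## 2. Splitting at cut vertices.

We begin with the known facts that will be needed.

**THEOREM 2.1** (see [1, 2, 6, 11]). *Let $X$ be a symmetric nonnegative matrix of order $n$.*

(a) *If $X$ is positive semidefinite and $n\le4$, then $\operatorname{cp-rank}(X)\le n$. If moreover $n\le3$, then $\operatorname{cp-rank}(X)=\operatorname{rank}(X)$.*

(b) *If $G(X)$ is triangle-free, then $X$ is completely positive if and only if its comparison matrix is positive semidefinite.*

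(c) *Let $X$ be completely positive, with $G(X)$ connected and triangle-free. Then $\operatorname{cp-rank}(X)$ equals $\operatorname{rank}(X)$ if $G(X)$ is a tree, and it equals the number of edges otherwise.*

Suppose that $G(X)$ is connected and has at least one edge. Divide its blocks into connected groups, with vertex sets $V_1,\dots,V_p$. A *splitting* is an expression $X=X_1+\dots+X_p$ in which the symmetric *part* $X_i$ vanishes outside $V_i\times V_i$. Two groups have at most one common vertex. Choosing a splitting therefore just means dividing the diagonal entries at the common vertices into *shares*. The following standard observation is a counting version of [4, Theorem 3.1].

**LEMMA 2.2.** *In this situation the following hold:*

(a) *$\operatorname{cp-rank}(X)$ is the minimum of $\sum_i\operatorname{cp-rank}(X_i)$ over all splittings.*

(b) *If $X$ is positive semidefinite, then it splits over its blocks into positive semidefinite parts whose ranks add up to $\operatorname{rank}(X)$.*

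*Proof.* The support of each vector in a rank-one decomposition is a clique, so it lies in a block. Assigning each vector to one group that contains its support gives a splitting. Conversely, decompositions of the parts combine into a decomposition of $X$. This proves (a).

For (b), write $X$ as a Gram matrix and divide the graph into two sides at a cut vertex with Gram vector $g$. The other vectors on the two sides span orthogonal subspaces $E_1$ and $E_2$. Let $g_1$ be the projection of $g$ onto $E_1$. Use $g_1$ for the cut vertex on the first side and $g-g_1$ on the second. This gives two positive semidefinite parts whose ranks add up to $\operatorname{rank}(X)$. Now use induction. ∎

**COROLLARY 2.3.** *The cp-rank can be computed in polynomial time if $G(X)$ has no triangle, and also if $G(X)$ has no long cycle.*

*Proof.* We check nonnegativity and treat the components separately. The first case is Theorem 2.1(b), (c). In the second case every block has at most three vertices. Lemma 2.2 and Theorem 2.1(a) then show that the cp-rank equals the rank if $X$ is positive semidefinite. Otherwise it is infinite. ∎

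## 3. Sinks and switches.

In this section we combine triangles with a long cycle to obtain a matrix that makes a binary choice. We fix a graph $H$ on $\ell$ vertices which is a long cycle, or $K_4$, or $K_4$ with one edge removed.

**LEMMA 3.1.** *There is a rational matrix $Y$ with $G(Y)=H$ such that*
$$\operatorname{cp-rank}(Y+\theta e_1e_1^{\mathsf T})=\begin{cases}\ell&\text{if }\theta\ge0,\\ \infty&\text{if }\theta<0.\end{cases}$$

*Proof.* If $H$ is a cycle, put $2$ on the diagonal and $1$ on each edge. The comparison matrix is the Laplacian of the cycle, which is positive semidefinite and annihilates the all-ones vector. The claim follows from Theorem 2.1(b), (c).

Let $Y_0$ be this matrix for the cycle $1,2,3,4$. For the other two graphs take $Y=Y_0+\varepsilon zz^{\mathsf T}$, with $z=(1,1,1,1)^{\mathsf T}$ or $z=(1,2,1,0)^{\mathsf T}$. The set of matrices of cp-rank at most three is closed, because the diagonal bounds the vectors in a decomposition. Hence $\operatorname{cp-rank}(Y)=4$ for a sufficiently small rational $\varepsilon>0$.

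The kernel of $Y$ is spanned by $(1,-1,1,-1)^{\mathsf T}$. Thus $Y+\theta e_1e_1^{\mathsf T}$ is not positive semidefinite for $\theta<0$. For $\theta>0$ it has rank four, and therefore cp-rank four. ∎

We call a copy of $Y$ a *sink*. It can take up any surplus on its first diagonal entry without needing another vector.

Now consider the four triangles
$$T_1=\{a,a',a''\},\quad T_2=\{a,b,r\},\quad T_3=\{b,c,f\},\quad T_4=\{c,c',c''\},$$
with entry $1$ on every edge. Put the diagonal entries
$$\tfrac32\text{ at }a,\qquad \tfrac72\text{ at }b,\qquad \tfrac32\text{ at }c,\qquad \theta\text{ at }r.$$
Identify each of $a',a'',f,c',c''$ with the first vertex of its own sink, and give it the diagonal entry $(Y)_{11}+4$. The resulting matrix $Z_\theta$ has order $5\ell+4$. We call it a *switch* with *root* $r$.

**THEOREM 3.2.** *Let $\kappa=5\ell+6$. Then $\operatorname{cp-rank}(Z_\theta)\ge\kappa$ for all $\theta$, with equality if and only if $\theta\in\{1,4\}$.*

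*Proof.* Consider a splitting over the blocks into completely positive parts. The sinks contribute $5\ell$. The part on a triangle has the form
$$\Delta(x,y,z)=\begin{pmatrix}x&1&1\\1&y&1\\1&1&z\end{pmatrix},\qquad \det\Delta(x,y,z)=xyz+2-x-y-z.$$
Its cp-rank is its rank, and this is one exactly when $x=y=z=1$.

None of the diagonal entries at $a,b,c$ equals $2$. Hence two consecutive triangles cannot both have rank one. The four triangles therefore contribute at least six. If they contribute exactly six, then two have rank one and the other two have rank two. There are three cases.

(a) $T_1$ and $T_4$ have rank one. Then $T_2$ has share $\frac12$ at $a$, so it needs a share of at least $2$ at $b$. The same holds for $T_3$. As only $\frac72$ is available at $b$, this case is impossible.

(b) $T_2$ and $T_4$ have rank one. Then $\theta=1$.

(c) $T_1$ and $T_3$ have rank one. Then the part on $T_2$ is $\Delta(\frac12,\frac52,\theta)$. Its determinant $\theta/4-1$ must vanish, so $\theta=4$.

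Both values are attained by the following shares, listed in the order in which the vertices were given.

| $\theta$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ |
|---|---|---|---|---|
| $1$ | $(\frac12,3,3)$ | $(1,1,1)$ | $(\frac52,\frac12,4)$ | $(1,1,1)$ |
| $4$ | $(1,1,1)$ | $(\frac12,\frac52,4)$ | $(1,1,1)$ | $(\frac12,3,3)$ |

Each of these parts is positive semidefinite of the required rank. No triangle takes more than $4$ at the vertex of a sink, so Lemma 3.1 applies to every sink. ∎

## 4. Chains.

Attaching switches to a path will let each diagonal entry of a tridiagonal matrix take one of two values. We now show that it is hard to choose these values so that the matrix becomes positive semidefinite and singular.

For $\delta\in\mathbb R^N$, let $K(\delta)$ be the tridiagonal matrix with diagonal $\delta$ and with $-1$ next to the diagonal. Changes to individual entries of $\delta$ do not act additively. The first lemma will force them to occur in groups, and the second will show that the groups act additively.

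**LEMMA 4.1.** *If $\delta=(1,2,\dots,2,1)^{\mathsf T}+\epsilon$ and $K(\delta)$ is singular, then $|\sum_i\epsilon_i|\le N\|\epsilon\|_1^2$.*

*Proof.* Take a null vector $u$ with $\|u\|_\infty=1$ and with one entry equal to $1$. Adding the first $i$ equations gives
$$u_{i+1}-u_i=\sum_{l\le i}\epsilon_lu_l\qquad(i<N).$$
Hence $|u_i-1|\le N\|\epsilon\|_1$ for all $i$. Adding all $N$ equations gives $\sum_i\epsilon_iu_i=0$. Therefore $\sum_i\epsilon_i=\sum_i\epsilon_i(1-u_i)$, and the bound follows. ∎

**LEMMA 4.2.** *Let $\eta,\zeta>0$ and $h_1,\dots,h_N>0$, with $h_1=h_N=1$. Put*
$$\delta_1=h_2+\eta,\qquad \delta_i=\frac{h_{i-1}+h_{i+1}}{h_i}\quad(1<i<N),\qquad \delta_N=h_{N-1}-\zeta .$$
*Then $K(\delta)$ is positive semidefinite if and only if*
$$\frac1\eta+\sum_{i<N}\frac1{h_ih_{i+1}}\le\frac1\zeta, \tag{4.1}$$
*and it is singular if and only if equality holds.*

*Proof.* With $x_i=h_iy_i$ we have
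$$x^{\mathsf T}K(\delta)x=\eta y_1^2+\sum_{i<N}h_ih_{i+1}(y_{i+1}-y_i)^2-\zeta y_N^2 .$$
Thus the leading submatrix of order $N-1$ is positive definite. Its Schur complement is the minimum of this form subject to $y_N=1$. By the Cauchy–Schwarz inequality this minimum is $1/\Lambda-\zeta$, where $\Lambda$ is the left-hand side of (4.1). ∎

**THEOREM 4.3.** *From an instance of SUBSET SUM one can construct in polynomial time sets $\mathcal D_1,\dots,\mathcal D_N$, each consisting of one or two rational numbers, such that the following hold:*

(a) *$K(\delta)$ is positive semidefinite for some $\delta\in\prod_i\mathcal D_i$.*

(b) *$K(\delta)$ is positive semidefinite and singular for some $\delta\in\prod_i\mathcal D_i$ if and only if the instance is solvable.*

*Proof.* Define
$$N=5m+2,\qquad \eta=\frac1{100N^3\,81^m},\qquad \omega_j=\frac{\eta^2w_j}{W},\qquad \frac1\zeta=\frac1\eta+N-1+2\omega_0 .$$
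For $j=1,\dots,m$ let
$$\eta_j=9^j\eta,\qquad a_j=1+\eta_j,\qquad \frac1{b_j}=a_j(2+\omega_j)-1 .$$
Put $\mathcal D_1=\{1+\eta\}$ and $\mathcal D_N=\{1-\zeta\}$. Divide the other indices into $m$ consecutive groups of five. Each index may take the value $2$. The alternative values in group $j$ are, in order,
$$1+a_j,\qquad \frac{1+b_j}{a_j},\qquad \frac{2a_j}{b_j},\qquad \frac{1+b_j}{a_j},\qquad 1+a_j. \tag{4.2}$$

For $S\subseteq\{1,\dots,m\}$, let $\delta^S$ use all five alternatives in the groups $j\in S$, and none elsewhere. This is the vector of Lemma 4.2 when $h$ equals $(1,a_j,b_j,a_j,1)$ on the groups $j\in S$ and equals $1$ elsewhere. Since
$$\frac2{a_j}+\frac2{a_jb_j}=4+2\omega_j,$$
inequality (4.1) becomes $\sum_{j\in S}w_j\le w_0$. Taking $S=\emptyset$ proves (a). For (b) it remains to show that every $\delta\in\prod_i\mathcal D_i$ with $K(\delta)$ singular has the form $\delta^S$.

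Direct calculation gives
$$\frac{1+b_j}{a_j}-2=-b_j\bigl(4\eta_j+\omega_j(1+2\eta_j)\bigr),\qquad 
\frac{2a_j}{b_j}-2=6\eta_j+4\eta_j^2+2\omega_ja_j^2 .$$
We have $\omega_j\le\eta_j^2$, $\eta_j\le\frac1{12}$, and $0\le1-b_j\le3\eta_j$. Hence, after subtracting $2$, the numbers (4.2) equal
$$\eta_j\,(1,-4,6,-4,1)$$
up to an error of at most $12\eta_j^2$ in each entry.

Let $c_j$ be the sum of those entries of $(1,-4,6,-4,1)$ at which $\delta$ uses the alternative in group $j$. Define $\epsilon$ as in Lemma 4.1. Using $0\le\eta-\zeta\le(N+1)\eta^2$, we get
$$\|\epsilon\|_1\le7N\eta_m,\qquad \Bigl|\sum_i\epsilon_i-\eta\sum_jc_j9^j\Bigr|\le13N\eta_m^2 .$$
If $K(\delta)$ is singular, Lemma 4.1 now yields
$$\Bigl|\sum_jc_j9^j\Bigr|\le62N^3\,81^m\eta<1 .$$
The sum is an integer, so it is zero. Since $|c_j|\le8$, every $c_j$ is zero, for otherwise the first nonzero one would be divisible by $9$. The only selections from $(1,-4,6,-4,1)$ with sum zero are the empty one and the full one. Thus $\delta=\delta^S$ for some $S$. ∎

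## 5. Classes of graphs.

We call a class of graphs *closed* if it is closed under isomorphism, induced subgraphs, and gluing. For matrices, the last two operations correspond to taking a principal submatrix and to adding two matrices that overlap in one diagonal entry.

**THEOREM 5.1.** *Let $\mathcal G$ be a closed class. If no graph in $\mathcal G$ has a triangle, or if no graph in $\mathcal G$ has a long cycle, then the cp-rank of matrices with graph in $\mathcal G$ can be computed in polynomial time.*

*Otherwise, consider the problem of deciding whether $\operatorname{cp-rank}(X)\le r$, given an integer $r$ and a completely positive matrix $X$ with $G(X)\in\mathcal G$. Then the following hold:*

(a) *The problem is strongly $\mathcal{NP}$-hard.*

(b) *For binary entries, it is $\mathcal{NP}$-hard on matrices of half-bandwidth at most $5\ell+4$, where $\ell$ is the least length of a long cycle occurring in $\mathcal G$.*

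*Proof.* The first statement is Corollary 2.3. Suppose that both a triangle and a long cycle occur, and take a long cycle of the least length $\ell$. If $\ell\ge5$ it has no chord, since a chord would give a shorter long cycle. Its vertices therefore induce one of the graphs $H$ of section 3. Consequently $\mathcal G$ contains every graph obtained by successively gluing edges, triangles, and copies of $H$. Both constructions below have such a graph.

(a) Let $S_1,\dots,S_m$ be three-element subsets of $\{1,\dots,q\}$. Let $p_1,\dots,p_q$ be the first $q$ primes greater than $m+3$, and put
$$\sigma_j=\sum_{i\in S_j}\frac1{p_i},\qquad \mu_i=1-\frac{3+|\{j\mid i\in S_j\}|}{p_i}>0 .$$
Take $m$ switches, multiply the $j$th by $\sigma_j$, and identify their roots. Attach $q$ leaves to the common root, with $\mu_i$ as both the edge entry and the diagonal entry of the $i$th leaf. Give the root the diagonal entry
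$$q=\sum_i\mu_i+\sum_j\sigma_j+3\sum_i\frac1{p_i}.$$
The resulting matrix $X$ is completely positive. Indeed, we can give the switches the shares $\sigma_j$ and the pendant edges the shares $\mu_i$, and a positive amount remains at the root.

The part on the $i$th pendant edge has rank one exactly when its share is $\mu_i$. By Lemma 2.2 and Theorem 3.2, we have $\operatorname{cp-rank}(X)\ge m\kappa+q$, with equality if and only if
$$\sum_{j\in J}\sigma_j=\sum_i\frac1{p_i}$$
for some $J$. Here $J$ is the set of switches with share $4\sigma_j$.

Let $n_i$ be the number of sets $S_j$ with $j\in J$ that contain $i$. The equation reads $\sum_i(n_i-1)/p_i=0$. It forces $p_i\mid n_i-1$, and hence $n_i=1$, for every $i$. So equality holds exactly when there is an exact cover.

It remains to make the entries integers. Let $d$ be a common denominator of the entries of $Z_0$. Multiply the rows and columns of the nonroot vertices of the $j$th switch by $d\prod_{i\in S_j}p_i$, and those of the $i$th leaf by $p_i$. This preserves the graph and the cp-rank, and it gives polynomially bounded integer entries.

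(b) Take the sets $\mathcal D_i$ from Theorem 4.3, and a path on $N$ vertices with entry $1$ on every edge. Let
$$\sigma_i=\tfrac13(\max\mathcal D_i-\min\mathcal D_i).$$
Whenever $\sigma_i>0$, identify vertex $i$ with the root of a switch multiplied by $\sigma_i$. Let $s$ be the number of these switches. Give each path vertex $i$ the diagonal entry $\max\mathcal D_i+\sigma_i$. Listing each switch directly after its root gives a matrix $X$ of half-bandwidth at most $5\ell+4$.

The shares $\sigma_i$ and $4\sigma_i$ for the switch leave exactly the two values in $\mathcal D_i$ for the path. The part on the path with diagonal $\delta$ has comparison matrix $K(\delta)$ and is similar to it. By Theorem 2.1 its cp-rank is at least $N-1$, with equality exactly when $K(\delta)$ is positive semidefinite and singular. Therefore
$$\operatorname{cp-rank}(X)\le N-1+s\kappa$$
if and only if the instance of SUBSET SUM is solvable.

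Finally, the shares $\sigma_i$ leave $\delta_i=\max\mathcal D_i$. For this $\delta$ the matrix $K(\delta)$ is positive semidefinite by Theorem 4.3(a). So $X$ is always completely positive. ∎

**COROLLARY 5.2.** *Computing the cp-rank of a completely positive matrix is strongly $\mathcal{NP}$-hard on each of the following classes, and for binary entries it is $\mathcal{NP}$-hard on each of them at half-bandwidth $24$:*

(a) *cacti whose cycles have length three or four;*

(b) *graphs whose blocks are complete and have at most four vertices.*

*Proof.* Both classes are closed, contain a triangle, and have $\ell=4$. ∎

The graphs in (a) are outerplanar and those in (b) are chordal. Neither class has long odd cycles, so in both a matrix is completely positive as soon as it is nonnegative and positive semidefinite [9].

## 6. Matrices with cactus graphs.

We now look at what can still be done for cacti. Components can be treated separately, so let $G(X)$ be a connected cactus on $n\ge2$ vertices, with positive entries on its edges. Let $\widehat X$ be obtained by negating the entries on the edges of the long cycles.

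**LEMMA 6.1.** *$X$ is completely positive if and only if $\widehat X$ is positive semidefinite. This can be checked in $O(n)$ arithmetic operations.*

*Proof.* For a single block the equivalence is Theorem 2.1(a), (b). By Lemma 2.2, each of the two properties holds exactly when the diagonal can be shared so that it holds on every block. For the test, apply symmetric elimination, working inwards from the end blocks. Every pivot has at most two neighbors. ∎

For a triangle $T=\{i,j,k\}$, there is exactly one rank-one symmetric matrix $Q_T$ supported on $T$ that agrees with $X$ on the three edges. Its diagonal is given by $(Q_T)_{ii}=(X)_{ij}(X)_{ik}/(X)_{jk}$. For a set $R$ of triangles let
$$X_R=X-\sum_{T\in R}Q_T .$$
We call $R$ *admissible* if $X_R$ is completely positive. The graph $G(X_R)$ has $2|R|+1$ components. A component is *good* if it contains a long cycle, or if the principal submatrix of $X_R$ on it is singular. Let $g(R)$ be the number of good components.

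Give each bridge the weight $1$, each triangle the weight $2$, and each long cycle a weight equal to its length. Let $\nu$ be the total weight of $G(X)$.

**THEOREM 6.2.** *If $X$ is completely positive, then*
$$\operatorname{cp-rank}(X)=\nu+1+\min\{|R|-g(R)\mid R\text{ admissible}\}. \tag{6.1}$$
*Deciding whether $\operatorname{cp-rank}(X)\le r$ is $\mathcal{NP}$-complete on cacti.*

*Proof.* Let $R$ be admissible. We claim that each component of $X_R$ has cp-rank at most its weight, plus one if it is not good.

A component on $p$ vertices without a long cycle has weight $p-1$. Its cp-rank equals its rank, as in Corollary 2.3, so the claim holds for it.

In any other component, choose a long cycle as the root block and take a splitting into completely positive parts. Work towards the root. Whenever the part on a bridge or triangle is nonsingular, move some of its share at the vertex nearest the root to the next block towards the root, until the part becomes singular. All parts remain completely positive. At the end each has cp-rank at most its weight, by Theorem 2.1. This proves the claim.

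Adding the matrices $Q_T$, we obtain a decomposition of $X$ with at most
$$|R|+(\nu-2|R|)+(2|R|+1-g(R))=\nu+1+|R|-g(R)$$
terms.

Conversely, take a splitting over the blocks that attains the cp-rank. Let $R$ consist of the triangles whose part has rank one. Then $X_R$ is the sum of the other parts, so $R$ is admissible. Each of these other parts has cp-rank at least its weight. A component that is not good has rank equal to its weight plus one. The same count is therefore a lower bound, which proves (6.1).

By Lemma 6.1, admissibility and $g(R)$ can be determined in polynomial time. Thus $R$ is a certificate, and hardness follows from Corollary 5.2. ∎

To approximate (6.1), fix an integer $h$, and let $g_h(R)$ count only the good components with at most $h$ vertices. We will minimize $|R|-g_h(R)$ exactly.

Root the cactus at a vertex $o$. The *top* of a block is its vertex nearest to $o$, and its other vertices are children of the top. A *head* is either $o$ or a nontop vertex $v$ of a triangle $T$. In the latter case, let $X^v$ be the principal submatrix on $v$ and its descendants, with $(Q_T)_{vv}$ subtracted at $v$. Put $X^o=X$. Let $f(v)$ be the minimum of $|R|-g_h(R)$ over the admissible sets for $X^v$, or $\infty$ if there are none.

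A *cell* at $v$ is a vertex set $C$ that occurs as the component of $v$ in $G((X^v)_R)$ for some $R$. Its *rim* consists of the triangles that have their top in $C$ but are not contained in $C$. The submatrix of $(X^v)_R$ on $C$ depends only on $C$. We call $C$ *feasible* if this submatrix is completely positive. The *price* of $C$ is
$$\sum\bigl(1+f(y)+f(z)\bigr),$$
where the sum is over its rim triangles and $y,z$ are their nontop vertices.

The choices below different rim vertices are independent. So $f(v)$ is the least price of a feasible cell, after one is deducted for each cell that is good and has at most $h$ vertices.

**METHOD 6.3.** *Process the vertices $x$ from the leaves to the root, as follows.*

(a) *For each block $B$ with top $x$, list the following pairs of a price and a share at $x$.*

- *If $B$ is a triangle $\{x,y,z\}$, list $\bigl(1+f(y)+f(z),\,(Q_B)_{xx}\bigr)$.*
- *For each choice of integers $p_y\in[-n,n]$ at the other vertices $y$ of $B$, list $\bigl(\sum_yp_y,\,\theta\bigr)$. Here $\theta$ is the least share at $x$ for which the part on $B$ with shares $(X)_{yy}-\lambda_y(p_y)$ is completely positive.*

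*Discard pairs that are undefined or have an infinite entry.*

(b) *For each integer $p\in[-n,n]$, let $\lambda_x(p)$ be the least total share obtainable by choosing one pair for each such block, with total price $p$. The value is $\infty$ if there is no such choice. If $x$ has no children, then $\lambda_x(0)=0$.*

(c) *If $x$ is a head, let $f(x)$ be the least of the following numbers: the integers $p$ with $\lambda_x(p)\le(X^x)_{xx}$, and the prices, reduced by one, of the feasible good cells at $x$ with at most $h$ vertices.*

**THEOREM 6.4.** *Fix $L$ and $\varepsilon>0$. Let $X$ be completely positive, with $G(X)$ a cactus whose cycles have length at most $L$. Then an integer between $\operatorname{cp-rank}(X)$ and $(1+\varepsilon)\operatorname{cp-rank}(X)$ can be computed in polynomial time.*

*Proof.* The two kinds of pairs in step (a) correspond to $B$ lying in the rim or inside the cell. Increasing a diagonal entry preserves complete positivity, so among choices with the same price only the smallest share matters. By induction, $\lambda_x(p)$ is the least share at $x$ needed by the portion of a cell below $x$, together with its rim, when that portion has price $p$. Hence Method 6.3 computes $f$ correctly.

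Step (a) examines at most $(2n+1)^L$ choices per block. Step (b) is carried out by adding one block at a time and keeping the least share for each price. Step (c) examines $O(n^h)$ sets. By Lemma 6.1, each stored share is a generalized Schur complement of a rational matrix of polynomial size, plus a sum of entries of the matrices $Q_T$. So all numbers have polynomial length.

Take $h=\lceil3/\varepsilon\rceil$. For every $R$ we have $0\le g(R)-g_h(R)\le n/h$. Every vector in a decomposition has at most three nonzero entries, so $n\le3\operatorname{cp-rank}(X)$. By (6.1), the number $\nu+1+f(o)$ has the required property. ∎

The method also yields an admissible set $R$. The proof of Theorem 6.2 and the formulas of [4] for single blocks turn this into a decomposition with at most $\nu+1+f(o)$ terms.

## 7. Band matrices.

In section 5 an unsolvable instance was only shown to cost one extra vector. To obtain a constant factor, we will carry two real numbers along the band in such a way that no decomposition, however many terms it has, can alter them on the way. We then test the same nonconvex condition on them many times.

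Let $c>0$, and consider variables $\xi_v\in(-c,c)$ subject to finitely many inequalities
$$\sum_v\left(\frac{\alpha_{uv}^2}{c+\xi_v}+\frac{\beta_{uv}^2}{c-\xi_v}\right)\le\gamma_u\qquad(u\in\mathcal U), \tag{7.1}$$
where $\alpha_{uv},\beta_{uv}\ge0$. We assume that for each $v$ at least one $\alpha_{uv}$ and at least one $\beta_{u'v}$ are positive. Inequalities may be repeated.

For each variable choose a multiple $M_v\ge24$ of three that is at least the number of inequalities in which it occurs. Its *ring* is the graph on $\mathbb Z/M_v\mathbb Z$ in which two vertices are adjacent when they differ by $\pm1$, $\pm4$, or $\pm5$. The residues modulo three color this graph properly. Its triangles are exactly
$$U_i=\{i,i+1,i+5\},\qquad L_i=\{i,i+4,i+5\}.$$
Every edge lies in exactly one triangle of each kind:
$$\{i,i+5\}\subset U_i,L_i,\qquad \{i,i+4\}\subset U_{i-1},L_i,\qquad \{i,i+1\}\subset U_i,L_{i-4}. \tag{7.2}$$
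We call the pair $(U_i,L_{i+11})$ the $i$th *slot*. Its two triangles are disjoint, and no edge joins them.

We now define a matrix $X$ on the disjoint union of the rings and $\mathcal U$. On each ring it equals $c\sum_T\mathbf 1_T\mathbf 1_T^{\mathsf T}$, summed over the triangles of that ring. We put $(X)_{uu}=\gamma_u$. Each inequality $u$ containing $\xi_v$ receives its own slot $(U_i,L_{i+11})$ in the ring of $v$. The entries between $u$ and the vertices of $U_i$ are $\alpha_{uv}$, and those between $u$ and the vertices of $L_{i+11}$ are $\beta_{uv}$. All other entries are zero.

**LEMMA 7.1.** *$X$ is completely positive if and only if* (7.1) *has a solution. In that case*
$$\operatorname{cp-rank}(X)=2\sum_vM_v+\min_\xi|\{u\mid \text{inequality }u\text{ is strict at }\xi\}|,$$
*where the minimum is over all solutions.*

*Proof.* Say that a triangle of a ring *belongs to* $u$ if all its vertices are adjacent to $u$. By the choice of slots, a triangle belongs to at most one $u$, and the triangles belonging to a given $u$ are disjoint.

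Consider a rank-one decomposition of $X$ into nonzero vectors. Let $z$ be the difference of the indicator vectors of two color classes of a ring. Then $z^{\mathsf T}Xz=0$, so every vector $b$ of the decomposition has equal sums on the three color classes. Its support is a clique. It therefore meets at most one ring, contains at most one vertex of each color, and contains at most one element of $\mathcal U$. It follows that $b$ has one of the forms
$$\mu e_u,\qquad \lambda\mathbf 1_T,\qquad \lambda\mathbf 1_T+\mu e_u\quad(T\text{ belonging to }u).$$

Let $x_T$ be the sum of $\lambda^2$ over the vectors that use $T$. Every edge of a ring has entry $2c$. By (7.2), there is a number $\xi_v$ such that $x_{U_i}=c+\xi_v$ and $x_{L_i}=c-\xi_v$ throughout the ring of $v$.

Suppose that $T$ belongs to $u$, with entries $\alpha>0$ between them. The vectors using $T$ satisfy $\sum\lambda\mu=\alpha$. Hence $x_T>0$ and
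$$\sum\mu^2\ge\alpha^2/x_T,$$
with equality if only one vector uses $T$. Our assumption on the coefficients now gives $|\xi_v|<c$, so every triangle is used. The entry $(X)_{uu}$ shows that $\xi$ satisfies inequality $u$.

If this inequality is strict, then either some vector is a multiple of $e_u$, or some triangle belonging to $u$ is used at least twice. These extra vectors are different for different $u$. This proves the lower bound.

Conversely, given a solution $\xi$, define $x_T=c\pm\xi_v$ as above. For each $T$ take $\sqrt{x_T}\,\mathbf 1_T$, adding $(\alpha/\sqrt{x_T})e_u$ if $T$ belongs to $u$ with entries $\alpha$. One multiple of $e_u$ for each strict inequality completes the decomposition. ∎

Next we encode SUBSET SUM by a banded linear system and one nonconvex condition. Put $t_0=s_0=r_0=0$. For $j=1,\dots,m$ consider
$$\begin{aligned}
&0\le b_j\le1,\qquad 0\le y_j,t_j,s_j,r_j\le2,\\
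&y_j\ge b_j+t_{j-1}-1,\qquad t_j=\tfrac14(3b_j+t_{j-1}),\\
&s_j\ge\tfrac1{16}(9b_j+6y_j+s_{j-1}),\qquad r_j=r_{j-1}+\tfrac{w_j}{W}b_j,
\end{aligned} \tag{7.3}$$
together with $r_m=w_0/W$. Counting each equation twice, this system has $16m+2$ inequalities. Let
$$\tau=\frac1{40\cdot16^mW}.$$
A *$\tau$-solution* is a point that violates each inequality by at most $\tau$.

**LEMMA 7.2.** *The following hold for this system:*

(a) *It has a solution with $0\le t_m\le1$ and $s_m=2$.*

(b) *If the instance is solvable, then it has solutions with $0\le t_m\le1$ that differ only in $s_m$, and in which $s_m$ takes every value in $[t_m^2,2]$.*

(c) *If the instance is unsolvable, then every $\tau$-solution has $s_m-t_m^2\ge19\tau$.*

*Proof.* Given $\bar b\in[0,1]^m$, put $\bar y_j=\max\{0,\bar b_j+\bar t_{j-1}-1\}$, and define $\bar t_j,\bar s_j,\bar r_j$ by equality in (7.3). All these numbers lie in $[0,1]$. Taking every $\bar b_j=w_0/W$ and then raising $s_m$ proves (a).

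In general we have
$$16(\bar s_j-\bar t_j^{\,2})=9\bar b_j(1-\bar b_j)-6(\bar b_j\bar t_{j-1}-\bar y_j)+(\bar s_{j-1}-\bar t_{j-1}^{\,2}),$$
and
$$0\le\bar b_j\bar t_{j-1}-\bar y_j=\min\{\bar b_j\bar t_{j-1},(1-\bar b_j)(1-\bar t_{j-1})\}\le\bar b_j(1-\bar b_j).$$
For binary $\bar b$ this gives $\bar s_m=\bar t_m^{\,2}$, which proves (b). For arbitrary $\bar b$ it gives
$$\bar s_m-\bar t_m^{\,2}\ge3\cdot16^{-m}\max_j\bar b_j(1-\bar b_j). \tag{7.4}$$

Now take a $\tau$-solution, and let $\bar b_j$ be the point of $[0,1]$ nearest to $b_j$. Induction on $j$ gives
$$|t_j-\bar t_j|\le3\tau,\qquad y_j\ge\bar y_j-5\tau,\qquad s_j\ge\bar s_j-4\tau .$$
Therefore $s_m-t_m^2\ge\bar s_m-\bar t_m^{\,2}-11\tau$. We also have
$$\Bigl|\sum_jw_j\bar b_j-w_0\Bigr|\le(m+2)\tau W\le\tfrac12 .$$
If the instance is unsolvable, rounding $\bar b$ to a binary vector must change $\sum_jw_j\bar b_j$ by at least $\frac12$. So some $\bar b_j$ has distance at least $1/(2W)$ from $\{0,1\}$. Then $\bar b_j(1-\bar b_j)\ge1/(4W)$, and the right-hand side of (7.4) is at least $30\tau$. ∎

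**THEOREM 7.3.** *There is an absolute constant $k$ with the following property. For every fixed $\rho$ with $1\le\rho<5/4$, it is $\mathcal{NP}$-hard to compute a number between $\operatorname{cp-rank}(X)$ and $\rho\operatorname{cp-rank}(X)$, given a completely positive rational matrix $X$, written in binary, of half-bandwidth at most $k$.*

*Proof.* We first approximate the linear system by one of the form (7.1). Choose $c=2d^2\ge200/\tau$, where $d$ is a positive integer of polynomial length. Write each linear inequality as $g\le0$, and let $q=t_m^2-s_m$. Each of these functions has at most four nonconstant terms, with coefficients of absolute value at most one.

For each such coefficient $a$, choose a rational $\sigma\in(0,1]$ with $|\sigma^2-|a||\le\tau/100$, taking $\sigma=1$ if $|a|=1$. Replace the terms as follows:
$$\begin{aligned}
a\xi\ \ (a>0)\quad&\text{by}\quad\sigma^2\Bigl(\frac{c^2}{c-\xi}-c\Bigr)=\sigma^2\Bigl(\xi+\frac{\xi^2}{c-\xi}\Bigr),\\
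a\xi\ \ (a<0)\quad&\text{by}\quad\sigma^2\Bigl(\frac{c^2}{c+\xi}-c\Bigr)=\sigma^2\Bigl(-\xi+\frac{\xi^2}{c+\xi}\Bigr),\\
\xi^2\quad&\text{by}\quad\frac{(2d^3)^2}{c+\xi}+\frac{(2d^3)^2}{c-\xi}-c^2=\xi^2+\frac{\xi^4}{c^2-\xi^2}.
\end{aligned}$$
Call the resulting functions $\tilde g$ and $\tilde q$. For $|\xi|\le3$ each replacement has error at most $\tau/8$. So when all variables lie in $[-3,3]$ we have
$$|\tilde g-g|\le\tau/2,\qquad|\tilde q-q|\le\tau/2 .$$

Let $M\ge24$ be a multiple of three. Our system consists of all the inequalities $\tilde g\le\tau/2$, together with $M-4$ copies of
$$\tilde q\le-\tau. \tag{7.5}$$
It has the form (7.1) with rational $\alpha,\beta,\gamma$. The lower and upper bounds in (7.3) supply the assumption on the coefficients.

For the inequalities that come from these bounds we have $\tilde g\ge g$ on all of $(-c,c)$. Thus every solution of the new system has all variables in $[-3,3]$, and so it is a $\tau$-solution of the linear system. Conversely, every exact solution of the linear system satisfies all the inequalities $\tilde g\le\tau/2$.

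Let $X$ be the matrix of Lemma 7.1, with rings of size $M$ for $t_m$ and $s_m$, and rings of size $24$ for the other variables. No variable occurs in more than eight linear inequalities, and $t_m$ and $s_m$ occur in at most four each. In the two long rings, give the slots $0,\dots,3$ to the linear inequalities. Each copy of (7.5) uses a slot $i\in\{4,\dots,M-1\}$, the same one in both rings.

The point in Lemma 7.2(a) satisfies (7.5), so $X$ is completely positive.

Suppose that the instance is solvable. Along the solutions in Lemma 7.2(b), the function $\tilde q$ moves continuously from at least $-\tau/2$ to at most $-1+\tau/2$. At some point all copies of (7.5) hold with equality. Lemma 7.1 gives
$$\operatorname{cp-rank}(X)\le4M+48(5m-2)+16m+2\le4M+256m .$$

Suppose that the instance is unsolvable. By Lemma 7.2(c), all copies of (7.5) are strict at every solution. Hence
$$\operatorname{cp-rank}(X)\ge5M-4 .$$
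As $\rho<5/4$, we can choose $M=O(m)$ with $\rho(4M+256m)<5M-4$. An approximation within the factor $\rho$ then decides the instance.

It remains to bound the bandwidth. We assign a level to each vertex. The short rings and the linear inequalities of stage $j$ have level $j$, where $r_m=w_0/W$ is counted in stage $m$. Vertex $i\in\{0,\dots,M-1\}$ of either long ring has level $m+\min\{i,M-i\}$, and so does the copy of (7.5) in slot $i$. Each level contains a bounded number of vertices, and adjacent vertices have levels differing by at most $19$. Ordering the vertices by level gives a half-bandwidth bounded independently of $m$, $M$, and $\rho$. ∎

At a fixed bandwidth, hardness for a constant factor is the most that can hold. Indeed, a completely positive matrix of order $n$ with positive diagonal and half-bandwidth $k$ satisfies
$$\frac n{k+1}\le\operatorname{cp-rank}(X)\le(k+1)n .$$
The lower bound holds because each support has at most $k+1$ elements, and the upper bound follows from Carathéodory's theorem.

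## 8. Complexity of minimal decompositions.

Table 8.1 collects the results.

**TABLE 8.1.** *Complexity of the cp-rank for completely positive rational matrices written in binary.*

| Type | Exact value | Approximation | Reference |
|---|---|---|---|
| At most one cycle per component | Linear number of operations | | [4] |
| No triangle, or no long cycle | Polynomial | | Corollary 2.3 |
| Any other closed class | Strongly $\mathcal{NP}$-hard | | Theorem 5.1 |
| Cacti with cycles of length at most a fixed $L\ge4$ | $\mathcal{NP}$-complete decision problem | Polynomial for each fixed factor above $1$ | Theorems 6.2 and 6.4 |
| Sufficiently large fixed bandwidth | $\mathcal{NP}$-hard | $\mathcal{NP}$-hard for each factor below $5/4$ | Theorem 7.3 |

We have not tried to minimize the bandwidths, and our results do not decide the pentadiagonal case. Both reductions for band matrices use numbers with polynomially many digits. Whether the cp-rank is strongly $\mathcal{NP}$-hard at a fixed bandwidth is also left open.
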